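# A Short Proof of Posterior Eigenstructure Rates in High-Dimensional Approximate Factor Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate factor models describe many correlated series through a few latent factors. Kim and Lee (2026a) put a prior on the eigenvalues and eigenvectors of the common component and state posterior convergence rates for both when the dimension grows faster than the sample size. We give a short proof of these rates. One elementary comparison of integrals, used twice, bounds the posterior error in spectral norm, and both rates follow by matrix perturbation. The eigenvalue theorem contains a hypothesis on a localization radius, which forces the spikes to grow faster than the dimension. We also show that the theorem is false if this restriction is discarded, and we prove the sharp bound that replaces it.

## 1 Introduction

Much of the dependence in a large panel of economic or financial series can be attributed to a few unobserved factors. The approximate factor model of Chamberlain and Rothschild (1983) expresses this through a covariance matrix

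$$\Sigma_0=BB^T+\Sigma_{e,0},$$

where $B$ is a $p\times k$ loading matrix and $\Sigma_{e,0}$ has bounded eigenvalues but need not be diagonal.

When $p$ is much larger than the sample size $n$, the leading sample eigenvalues are biased upward (Wang and Fan, 2017). Bayesian contraction rates have been obtained under sparsity (Pati et al., 2014; Gao and Zhou, 2015) and under a generalized shrinkage inverse-Wishart prior (Kim et al., 2025). Kim and Lee (2026a), henceforth KL, write $BB^T=U\Lambda U^T$ and assign priors to $U$, $\Lambda$ and the error covariance $\Sigma_e$. Their Theorems 4.2 and 4.3 give rates for the eigenvalues and eigenvectors. Their argument divides the Stiefel manifold into three regions and passes through thirteen auxiliary lemmas. It also draws on results of Kim et al. (2025) and Wang and Fan (2017).

In this paper we keep the latent factor scores $Z$ in the posterior and condition on $\Sigma_e$. The log-likelihood is then quadratic in the signal $UZ$, and two estimates suffice. The signal is close to the rank-$k$ truncation of the data matrix, and $ZZ^T/n$ is close to $\Lambda$. Together they place $U\Lambda U^T$ near the sample covariance matrix. We never integrate over $\Sigma_e$, cover the orthogonal group, or track the ordering of the eigenvalues.

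The tools are familiar. The latent scores and the plane rotations come from the Gibbs sampler of KL. Our comparison of integrals is a form of the prior mass ratio argument of Ghosal, Ghosh and van der Vaart (2000), and the supplementary results use integration by parts in the manner of Stein (1981).

We make three contributions. First, we prove both theorems of KL, with absolute rather than signed eigenvalue error and with no condition on the inverse-Wishart hyperparameters. Second, we obtain the eigenvalue rate without their hypothesis on the localization radius $\epsilon$. Third, we show that the stated eigenvalue rate is false if $\epsilon$ is regarded as a free sequence that restricts nothing.

A revised version of the preprint (Kim and Lee, 2026b) adopts a different prior, with fixed shape parameters and an untruncated inverse-Wishart law of mean $sI_p$. It finds the posterior eigenvalues centered $ps/n$ below the sample eigenvalues. The same shift drives our counterexample, and we do not claim its discovery. Our results concern the original prior only.

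Sections 2 and 3 describe the model and its posterior, Section 4 states the results, and Section 5 concludes. Appendices A–C contain the whole proof of the two theorems of KL. Appendix D proves the supplementary results.

## 2 Model and Estimation Target

### 2.1 Notation

For a matrix $A$, we write $\|A\|$ for the spectral norm, $\|A\|_F$ for the Frobenius norm and $\sigma_j(A)$ for the $j$th largest singular value. We put $\langle A,B\rangle=\operatorname{tr}(A^TB)$. The Stiefel manifold $\mathbb V_{p,k}=\{U\in\mathbb R^{p\times k}:U^TU=I_k\}$ carries the uniform probability measure $(dU)$. The relation $x_n\prec y_n$ means $x_n/y_n\to0$.

The letters $c$ and $C$ denote positive constants that may change between occurrences. They do not depend on $n$, $p$, the data or $\Sigma_e$.

### 2.2 Approximate Factor Model

The columns of $Y\in\mathbb R^{p\times n}$ are independent $N_p(0,\Sigma_0)$ vectors, and the number of factors $k$ is fixed. The targets are the leading eigenvalues $\lambda_{0,j}$ and unit eigenvectors $\xi_{0,j}$ of $\Sigma_0$.

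Let $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ be the eigenvalues of $S=YY^T/n$, and let $\hat U\in\mathbb V_{p,k}$ hold its $k$ leading eigenvectors. Put

$$\hat P=\hat U\hat U^T,\qquad \hat M=\hat PY.$$

Thus $\hat M$ is the rank-$k$ truncated singular value decomposition of $Y$.

## 3 Prior Specification and Conditional Posterior

### 3.1 Prior Specification

KL model the observations as $N_p(0,U\Lambda U^T+\Sigma_e)$, where $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$. The priors are independent, with

$$U\sim\mathrm{Unif}(\mathbb V_{p,k}),\qquad \pi(\lambda_j)\propto\lambda_j^{-a_j}e^{-h/(2\lambda_j)}.$$

The prior on $\Sigma_e$ is inverse-Wishart with scale matrix $\psi I_p$, restricted to

$$b_0I_p\preccurlyeq\Sigma_e\preccurlyeq b_1I_p. \tag{3.1}$$

Here $0<b_0<b_1$ and $h>0$ are fixed. The proofs also allow $h$ to vary in the range $n^{-C}\le h\le n$, and they apply to every prior on $\Sigma_e$ supported on (3.1).

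We write $\lambda_{(1)}\ge\dots\ge\lambda_{(k)}$ for the ordered $\lambda_j$, and $\xi_{(j)}$ for the column of $U$ belonging to $\lambda_{(j)}$.

### 3.2 Posterior Given the Error Covariance

Introduce scores $Z\in\mathbb R^{k\times n}$ with independent $N_k(0,\Lambda)$ columns, so that the columns of $Y-UZ$ are independent $N_p(0,\Sigma_e)$ errors. Define

$$M=UZ,\qquad G=ZZ^T,\qquad m_j=n+2a_j-2.$$

Integrating out $\Lambda$ gives the following density with respect to $(dU)(dZ)$:

$$\pi(U,Z\mid Y,\Sigma_e)\propto\exp\Big\{-\tfrac12\|\Sigma_e^{-1/2}(Y-M)\|_F^2\Big\}\prod_{j=1}^k(h+G_{jj})^{-m_j/2}. \tag{3.2}$$

By conjugacy,

$$\lambda_j\mid U,Z,Y,\Sigma_e\ \sim\ (h+G_{jj})/\chi^2_{m_j}. \tag{3.3}$$

Let $\mathbb E_*$ denote expectation given $(Y,\Sigma_e)$. Our bounds on $\mathbb E_*$ are uniform over (3.1), so they also hold for $\mathbb E[\,\cdot\mid Y]$.

## 4 Theoretical Results

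We use the conditions of KL. The first five keep their labels, and the sixth is part of the statement of KL Theorem 4.2.

- **A1.** $p/n\to\infty$.
- **A2.** $\lambda_{0,1}>\dots>\lambda_{0,k}>C_0>\lambda_{0,k+1}>\dots>\lambda_{0,p}>c_0$ for constants $c_0,C_0>0$.
- **A3.** $\lambda_{0,j}-\lambda_{0,j+1}\ge\delta_0\lambda_{0,j}$ for $j\le k$ and a constant $\delta_0>0$.
- **A4.** $d_j=p/(n\lambda_{0,j})$ is bounded for $j\le k$.
- **A5.** $a_j=2+nt/\{2(\hat\lambda_j-t)\}$, where $t$ lies between $\hat\lambda_n$ and $\hat\lambda_{k+1}$.
- **A6.** $\lambda_{0,1}/\lambda_{0,k}$ is bounded, and $n^{3/2}\prec\max(\lambda_{0,k},p)$.

KL make two further assumptions. One is $\psi\ge c\sqrt{np}$, which we do not need. The other is $\epsilon\prec n^{-1/2}$. Here $\epsilon$ is the localization radius of KL Lemma 4.1, which their proof invokes and which requires $\sqrt{d_k}\prec\epsilon$. This assumption therefore entails

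$$\sqrt{d_k}\prec\epsilon\prec n^{-1/2},\qquad\text{and hence}\qquad nd_k\to0. \tag{E}$$

The conclusions of KL Theorems 4.2 and 4.3 are that, for $j\le k$ and every small $\delta>0$,

$$\mathbb E\Big[\frac{\lambda_{(j)}-\lambda_{0,j}}{\lambda_{0,j}}\,\Big|\,Y\Big]=O\Big(\lambda_{0,j}^{-1}\sqrt{p/n}\Big)+O(n^{-1/2+\delta}), \tag{4.1}$$

$$\mathbb E\big[1-|\xi_{0,j}^T\xi_{(j)}|^2\mid Y\big]=O(d_j)+O_p(\zeta_j), \tag{4.2}$$

where $\zeta_j=\lambda_{0,j}^{-1}\sqrt{p/n}+p/(n^{3/2}\lambda_{0,j})+n^{-1}$.

Our proof rests on two lemmas, stated in terms of

$$N=n\lambda_{0,k},\qquad K=p+\lambda_{0,k},\qquad \eta=d_k+n^{-1/2}.$$

Both hold for large $n$ on events $\mathcal E_n$, defined in Appendix A, whose probabilities tend to one.

**Lemma 4.1.** *Assume A1–A6 and put $D=\|M-\hat M\|_F^2$. Then $\mathbb E_*D^2\le CK^2$.*

**Lemma 4.2.** *Under A1–A6, $\mathbb E_*\|n\Lambda-G\|^2\le CN^2\eta^2$.*

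The first lemma locates the signal $M$. The second shows that $nU\Lambda U^T$ is close to $MM^T=UGU^T$.

**Theorem 4.3.** *Under A1–A6,*

$$\lambda_{0,k}^{-2}\,\mathbb E\big[\|U\Lambda U^T-\Sigma_0\|^2\mid Y\big]\le Cd_k+O_p(n^{-1}). \tag{4.3}$$

*Consequently, for $j\le k$,*

$$\mathbb E\big[1-|\xi_{0,j}^T\xi_{(j)}|^2\mid Y\big]\le Cd_j+O_p(n^{-1}). \tag{4.4}$$

*If (E) also holds, then*

$$\mathbb E\Big[\frac{|\lambda_{(j)}-\lambda_{0,j}|}{\lambda_{0,j}}\,\Big|\,Y\Big]=O_p(n^{-1/2}), \tag{4.5}$$

*and the left side is almost surely $O(n^{-1/2+\delta})$ for every $\delta>0$.*

Theorem 4.3 contains both theorems of KL: (4.5) gives (4.1), and (4.4) gives (4.2) because $\zeta_j\ge n^{-1}$. Condition (E) is restrictive, since it requires $p\prec\lambda_{0,k}$. The next two results describe the eigenvalues without it.

**Theorem 4.4.** *Under A1–A6, for $j\le k$,*

$$\mathbb E\Big[\frac{|\lambda_{(j)}-\lambda_{0,j}|}{\lambda_{0,j}}\,\Big|\,Y\Big]\le Cd_j+O_p(n^{-1/2}).$$

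Thus (4.1) extends to the range $d_k=O(n^{-1/2+\delta})$. In general it extends no further.

**Proposition 4.5.** *Assume A1–A6 with $k=1$, $b_1<2b_0$ and $n^{-1/2}\prec d_1\prec1$. For every prior on $\Sigma_e$ supported on (3.1),*

$$\mathbb E\Big[\frac{\lambda_1-\lambda_{0,1}}{\lambda_{0,1}}\,\Big|\,Y\Big]\le-(2b_0-b_1)d_1+o_p(d_1).$$

For an example, fix $0<\gamma<1/2$ and take $p=n^2$, $b_0=1$, $b_1=3/2$, $h=1$ and $\psi=\sqrt{np}$. Let $\Sigma_0$ be diagonal, with $\lambda_{0,1}=n^{1+\gamma}$ and distinct remaining entries in $(1,3/2)$. All the hypotheses above except (E) hold, and $d_1=n^{-\gamma}$. The left side of (4.1) is at most $-n^{-\gamma}/4$ with probability tending to one, whereas the right side is $O(n^{-1/2+\delta})$. Hence (4.1) is false if the assumption on $\epsilon$ is read as imposing no restriction.

## 5 Conclusion

Once the scores are retained and $\Sigma_e$ is held fixed, the rates of KL follow from a single spectral-norm bound. The same representation shows why the eigenvalue rate needs a restriction on $d_k$. The shapes in A5 are chosen to subtract the bias of the sample eigenvalue. In the setting of Proposition 4.5, integration over $U$ already subtracts a term of order $p/n$, so the bias is corrected twice.

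## Appendix A. Bounds for the Sample Covariance

Throughout the appendices, A1–A6 hold and $n$ is large. Then $\lambda_{0,k}\to\infty$, and

$$n\le p\le K=N(d_k+n^{-1})\le N\eta\le CN,\qquad N\le K^2,\qquad n\log K\le CK. \tag{A.1}$$

The last inequality holds because A6 gives $n\le K^{2/3}$.

Let $Y_{(1)}$ and $Y_{(2)}$ be the first $k$ and last $p-k$ rows of $Y$ in the eigenbasis of $\Sigma_0$. Write $Y_{(1)}=\Lambda_0^{1/2}W$, where $\Lambda_0=\operatorname{diag}(\lambda_{0,1},\dots,\lambda_{0,k})$ and $W$ is a standard Gaussian matrix. Put

$$\beta=\|WW^T/n-I_k\|,\qquad \tau=\sum_{j>k}\lambda_{0,j}\le C_0p,$$

$$\mathcal E_n=\big\{\beta\le n^{-1/4},\ \ \|Y_{(2)}^TY_{(2)}-\tau I_n\|\le20C_0\sqrt{np}\big\}.$$

Since $k$ is fixed, $\sqrt n\,\beta$ has bounded moments of every order. Hence $\beta=O_p(n^{-1/2})$, and the Borel–Cantelli lemma gives $\beta=O(n^{-1/2+\delta})$ almost surely for each $\delta>0$.

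The following estimates are standard; compare Wang and Fan (2017). We include their proof.

**Lemma A.1.** *Almost surely, $\mathcal E_n$ occurs for all large $n$. On $\mathcal E_n$:*

*(a) $|\hat\lambda_j-\lambda_{0,j}-\tau/n|\le C(\lambda_{0,k}\beta+\sqrt{p/n})$ for $j\le k$, and $|\hat\lambda_j-\tau/n|\le C\sqrt{p/n}$ for $k<j\le n$.*

*(b) $\|S-\Sigma_0\|\le C\lambda_{0,k}(\beta+\sqrt{d_k})$.*

*(c) $cN\le\sigma_k(Y)^2\le\|Y\|^2\le CN$, $\ \|Y-\hat M\|^2\le Cp$, and $\ 2\le m_j-n\le Cn\eta$.*

*Proof.* For a unit vector $v$, $\|Y_{(2)}v\|^2$ is a sum of $p-k$ independent $\chi_1^2$ variables with weights in $[0,C_0]$. Lemma 1 of Laurent and Massart (2000) gives

$$P\big\{\big|\|Y_{(2)}v\|^2-\tau\big|>2C_0(\sqrt{px}+x)\big\}\le2e^{-x}.$$

The unit sphere of $\mathbb R^n$ has a $1/4$-net of at most $9^n$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net (Vershynin, 2012, Lemmas 5.2 and 5.4). Taking $x=3n$ makes the union bound summable in $n$, which proves the first assertion.

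Part (a) follows from Weyl's inequality, because $Y^TY=Y_{(1)}^TY_{(1)}+Y_{(2)}^TY_{(2)}$ and $\|Y_{(1)}Y_{(1)}^T/n-\Lambda_0\|\le\lambda_{0,1}\beta$.

For (b), note that $\|Y_{(1)}\|^2\le CN$ and $\|Y_{(2)}\|^2\le Cp$. The upper left, off-diagonal and lower right blocks of $S-\Sigma_0$ therefore have norms at most $C\lambda_{0,k}\beta$, $C\lambda_{0,k}\sqrt{d_k}$ and $C\lambda_{0,k}d_k$.

Finally, $\sqrt{p/n}\prec\lambda_{0,k}$. So (a) gives $t\le\hat\lambda_{k+1}\le Cp/n$ and $\lambda_{0,k}/2\le\hat\lambda_j-t\le\hat\lambda_j\le C\lambda_{0,k}$ for $j\le k$. Since $m_j-n=2+nt/(\hat\lambda_j-t)$, this proves (c). ∎

From now on, fix data in $\mathcal E_n$ and a matrix $\Sigma_e$ satisfying (3.1). By (c),

$$\operatorname{tr}G=\|M\|_F^2\le C(N+D),\qquad\|M-Y\|^2\le C(p+D). \tag{A.2}$$

## Appendix B. Lemmas on Posterior Moments

**Lemma B.1 (Comparison of integrals).** *Consider a probability density proportional to $e^{-H}$ with respect to a measure $\mu$. Let $F\ge0$ and $J(\theta)=\int e^{-\theta F}d\mu$. Suppose that $x\ge1$, $\theta_0,\theta_1>0$, and*

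$$2\theta_0F-x\le H\le\theta_1F+x,\qquad J(\theta_0)\le e^xJ(\theta_1)<\infty.$$

*Then $\mathbb EF^2\le17x^2/\theta_0^2$.*

*Proof.* We have $\mathbb Ee^{\theta_0F}\le e^{2x}J(\theta_0)/J(\theta_1)\le e^{3x}$. Thus $P(\theta_0F>3x+y)\le e^{-y}$ for $y\ge0$, and $\mathbb E(\theta_0F)^2\le9x^2+6x+2$. ∎

**Lemma B.2 (An integral on the Stiefel manifold).** *Let $\alpha=\|(I_p-\hat P)U\|_F^2$ and $\nu=k(p-k)/2$. For all $y\ge0$,*

$$e^{-Cp}(1+y)^{-\nu}\le\int e^{-py\alpha}(dU)\le2(1+y/k)^{-\nu}.$$

*Proof.* By invariance, suppose that $\hat P$ projects onto the first $k$ coordinates. Generate $U=X(X^TX)^{-1/2}$ from a standard Gaussian $p\times k$ matrix $X$, so that $U$ is independent of $X^TX$. Let $X_1$ and $X_2$ be the first $k$ and the remaining rows of $X$. Then

$$\|X_2\|_F^2/\|X\|_F^2\le\alpha\le\|X_2\|_F^2/\sigma_k(X_1)^2.$$

The event $\|X\|_F^2\le2kp$ has probability at least $1/2$ and is independent of $U$. Hence

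$$\tfrac12\mathbb Ee^{-py\alpha}\le\mathbb Ee^{-y\|X_2\|_F^2/(2k)}=(1+y/k)^{-\nu}.$$

The event $\sigma_k(X_1)^2\ge2p$ is independent of $X_2$. It contains the unit Frobenius ball about $(\sqrt{2p}+1)I_k$, so its probability is at least $e^{-Cp}$. Hence

$$\mathbb Ee^{-py\alpha}\ge e^{-Cp}\,\mathbb Ee^{-y\|X_2\|_F^2/2}=e^{-Cp}(1+y)^{-\nu}.\qquad∎$$

### B.1 Proof of Lemma 4.1

The density (3.2) is proportional to $e^{-H}$, where

$$H=\tfrac12\|\Sigma_e^{-1/2}(M-\hat M)\|_F^2-\langle\Sigma_e^{-1}(Y-\hat M),M-\hat M\rangle+\sum_{j=1}^k\frac{m_j}2\log\Big(1+\frac{G_{jj}}h\Big).$$

The first term lies between $D/(2b_1)$ and $D/(2b_0)$. Since $M-\hat M$ has rank at most $2k$, the second has absolute value at most

$$b_0^{-1}\|Y-\hat M\|\sqrt{2kD}\le D/(4b_1)+Cp.$$

By (A.1) and (A.2), $1+G_{jj}/h\le K^C(1+D/K)$. As $m_j\le Cn$, the third term lies between $0$ and $Cn(\log K+D/K)\le C(K+D)$. Thus, for constants $\theta_0,\theta_1>0$,

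$$2\theta_0D-CK\le H\le\theta_1D+CK.$$

It remains to compare the integrals $J(\theta)=\int e^{-\theta D}(dU)(dZ)$. Orthogonal decomposition gives

$$D=\|Z-U^T\hat M\|_F^2+\|(I_p-UU^T)\hat M\|_F^2. \tag{B.1}$$

Since $\|(I_p-UU^T)\hat U\|_F^2=k-\|U^T\hat U\|_F^2=\alpha$, Lemma A.1(c) places the last term of (B.1) between $cN\alpha$ and $CN\alpha$. The integral over $Z$ contributes $(\pi/\theta)^{nk/2}$. By Lemma B.2, $J$ is finite and

$$\frac{J(\theta_0)}{J(\theta_1)}\le2e^{Cp}\Big(\frac{\theta_1}{\theta_0}\Big)^{nk/2}\Big(\frac{1+CN/p}{1+cN/p}\Big)^{\nu}\le e^{CK}.$$

Apply Lemma B.1 with $F=D$ and $x=CK$. ∎

### B.2 Proof of Lemma 4.2

**Step 1: Diagonal entries.** By (3.3),

$$n\lambda_j-G_{jj}=h+(h+G_{jj})(n/\chi^2_{m_j}-1),$$

where the chi-squared variable is independent of $Z$. By Lemma A.1(c),

$$\mathbb E\Big(\frac n{\chi^2_{m_j}}-1\Big)^2=\Big(\frac n{m_j-2}-1\Big)^2+\frac{2n^2}{(m_j-2)^2(m_j-4)}\le C\eta^2.$$

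Also $h\le n\le N\eta$, while (A.2) and Lemma 4.1 give $\mathbb E_*(h+G_{jj})^2\le CN^2$. Hence $\mathbb E_*(n\lambda_j-G_{jj})^2\le CN^2\eta^2$.

**Step 2: Off-diagonal entries.** Fix $i\ne j$. For a rotation $R$ in the $(i,j)$ coordinate plane, the map $(U,Z)\mapsto(UR^T,RZ)$ preserves $(dU)(dZ)$, $M$ and $D$. Condition on the orbit of $(U,Z)$ under these maps, and write

$$h+G_{ii}=b+r\cos\phi,\qquad h+G_{jj}=b-r\cos\phi,\qquad G_{ij}=r\sin\phi.$$

Here $b$ and $r\ge0$ are constant on the orbit, and a rotation shifts $\phi$ by twice its angle. If $r=0$, then $G_{ij}=0$. Otherwise, by (3.2), the conditional density of $\phi$ is proportional to

$$(b+r\cos\phi)^{-m_i/2}(b-r\cos\phi)^{-m_j/2}.$$

On orbits with $D>\sigma_k(Y)^2/4$, we have $N\le CD$, so $|G_{ij}|\le CD$ by (A.2). By Lemma 4.1, these orbits contribute at most $CK^2\le CN^2\eta^2$ to $\mathbb E_*G_{ij}^2$.

On every other orbit, $\sigma_k(M)\ge\sigma_k(Y)/2$ and $\|M\|\le2\|Y\|$. The numbers $b\pm r$ are the eigenvalues of a principal submatrix of $hI_k+G$, so they lie in $[cN,CN]$. Condition also on the sign of $\cos\phi$. After exchanging $i$ and $j$ if necessary, we may assume $|\phi|\le\pi/2$. The density is then proportional to $e^{-H}$, with

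$$H=\frac n2\log\Big(1+\frac{G_{ij}^2}{b^2-r^2}\Big)+\frac{m_i-n}2\log\frac{b+r\cos\phi}{b+r}+\frac{m_j-n}2\log\frac{b-r\cos\phi}{b-r}.$$

Put $F=nG_{ij}^2/N^2$. The first term lies between $cF$ and $CF$, because $G_{ij}^2/(b^2-r^2)$ is bounded. Since $r(1-\cos\phi)\le|G_{ij}|$, the other two terms have absolute value at most

$$Cn\eta\,|G_{ij}|/N=C\sqrt{n\eta^2F}.$$

Thus, for constants $\theta_0,\theta_1>0$,

$$2\theta_0F-Cn\eta^2\le H\le\theta_1F+Cn\eta^2.$$

On the orbit, $F$ is a multiple of $\sin^2\phi$. The inequalities $2|\phi|/\pi\le|\sin\phi|\le|\phi|$ show that $\int_{-\pi/2}^{\pi/2}e^{-y\sin^2\phi}d\phi$ is of order $(1+y)^{-1/2}$, uniformly in $y\ge0$. Hence $J(\theta_0)/J(\theta_1)\le C$ in the notation of Lemma B.1.

Since $n\eta^2\ge1$, that lemma applies with $x=Cn\eta^2$ and bounds the conditional mean of $F$ by $Cn\eta^2$. Averaging over the orbits gives $\mathbb E_*G_{ij}^2\le CN^2\eta^2$. Summing over the $k^2$ entries of $n\Lambda-G$ proves the lemma. ∎

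## Appendix C. Posterior Error of the Eigenstructure

### C.1 Proof of Theorem 4.3

Since $MM^T=UGU^T$,

$$n\|U\Lambda U^T-S\|\le\|n\Lambda-G\|+2\|Y\|\,\|M-Y\|+\|M-Y\|^2.$$

By Lemmas 4.1 and 4.2 and (A.2), the right side has second moment at most

$$C(N^2\eta^2+NK+K^2)\le CN^2(d_k+n^{-1}).$$

Add Lemma A.1(b) and average over $\Sigma_e$. On $\mathcal E_n$ we obtain

$$\mathbb E\big[\|U\Lambda U^T-\Sigma_0\|^2\mid Y\big]\le C\lambda_{0,k}^2(d_k+n^{-1}+\beta^2), \tag{C.1}$$

which proves (4.3).

The $j$th eigenpair of $U\Lambda U^T$ is $(\lambda_{(j)},\xi_{(j)})$. We use the Davis–Kahan theorem in the form of Yu, Wang and Samworth (2015, Theorem 2). If the $j$th eigenvalue of a symmetric matrix $A$ is at distance $g>0$ from its other eigenvalues, and $A'$ is symmetric, then the angle between the $j$th eigenvectors of $A$ and $A'$ has sine at most $2\|A'-A\|/g$. Together with A3 and Weyl's inequality, this gives

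$$1-|\xi_{0,j}^T\xi_{(j)}|^2\le\frac{4\|U\Lambda U^T-\Sigma_0\|^2}{\delta_0^2\lambda_{0,k}^2},\qquad|\lambda_{(j)}-\lambda_{0,j}|\le\|U\Lambda U^T-\Sigma_0\|.$$

The first inequality proves (4.4), because $d_k\le Cd_j$. Under (E), the second inequality and (C.1) bound the left side of (4.5) by $C(n^{-1/2}+\beta)$ on $\mathcal E_n$. Both assertions about (4.5) follow from the bounds on $\beta$ in Appendix A. ∎

## Appendix D. Eigenvalues Without Condition (E)

Theorem 4.4 and Proposition 4.5 follow from one further identity.

**Lemma D.1 (Integration by parts).** *Let $A$ be a $p\times p$ matrix depending only on $(Y,\Sigma_e)$, and let $f$ be a polynomial in the entries of $M$. Put*

$$T_A=\langle\Sigma_e^{-1}(M-Y),AM\rangle,\qquad\partial_Af=\frac{d}{d\theta}f(e^{\theta A}M)\Big|_{\theta=0}.$$

*Then $\mathbb E_*[fT_A]=\mathbb E_*[\partial_Af+fR_A]$, where*

$$\big|R_A-k\operatorname{tr}A+p\operatorname{tr}(U^TAU)\big|\le Cn\|A\|.$$

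*Proof.* In the polar decomposition $X=VG^{1/2}$ of a $q\times k$ matrix with $q\ge k$, Lebesgue measure is proportional to $(\det G)^{(q-k-1)/2}(dG)(dV)$. See Muirhead (1982, Theorem 2.1.14) or Forrester (2017, Proposition 1).

Apply this formula to $Z^T=VG^{1/2}$ and to $L=UG^{1/2}$. Then $M=LV^T$, and (3.2) becomes a density on $\mathbb R^{p\times k}\times\mathbb V_{n,k}$ proportional to

$$w(L,V)=e^{-\|\Sigma_e^{-1/2}(Y-LV^T)\|_F^2/2}\,\det(L^TL)^{-(p-n)/2}\prod_{j=1}^k(h+\|\ell_j\|^2)^{-m_j/2},$$

where $\ell_j$ is the $j$th column of $L$. In $\int fw$, substitute $L\mapsto e^{\theta A}L$, which has Jacobian $e^{k\theta\operatorname{tr}A}$, and differentiate at $\theta=0$. This yields the identity with

$$R_A=k\operatorname{tr}A-(p-n)\operatorname{tr}(U^TAU)-\sum_{j=1}^km_j\frac{\ell_j^TA\ell_j}{h+\|\ell_j\|^2}.$$

The bound on $R_A$ follows from $m_j\le Cn$.

To justify the differentiation, fix $n$, $p$, $Y$ and $A$. For $|\theta|\le1$, the integrand and its derivative are dominated by a multiple of $\det(L^TL)^{-(p-n)/2}e^{-\kappa\|L\|_F^2}$ for some $\kappa>0$. The polar formula shows that this function is integrable. ∎

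### D.1 Proof of Theorem 4.4

Let $x$ and $y$ be columns of $\hat U$, and take $A=\Sigma_exy^T$. Then

$$T_A=x^T(M-Y)M^Ty,\qquad|R_A|\le Cp,\qquad|\partial_AT_A|\le C\|M\|(\|M\|+\|Y\|).$$

Lemma D.1 with $f=T_A$, together with (A.2) and Lemma 4.1, gives $\mathbb E_*T_A^2\le CN+Cp(\mathbb E_*T_A^2)^{1/2}$. Hence $\mathbb E_*|T_A|\le C(\sqrt N+p)\le CK$. Now

$$MM^T-YY^T=(M-Y)M^T+M(M-Y)^T-(M-Y)(M-Y)^T,$$

and $\mathbb E_*\|M-Y\|^2\le CK$. It follows that

$$\mathbb E_*\big\|\hat U^TMM^T\hat U-n\operatorname{diag}(\hat\lambda_1,\dots,\hat\lambda_k)\big\|\le CK.$$

The eigenvalues of $\hat U^TMM^T\hat U$ and of $G$ are the $k$ leading eigenvalues of $M^T\hat PM$ and of $M^TM$, respectively. These last two matrices differ in norm by $\|(I_p-\hat P)M\|^2\le D$. By Weyl's inequality and Lemmas 4.1 and 4.2,

$$n\,\mathbb E_*|\lambda_{(j)}-\hat\lambda_j|\le\mathbb E_*\|n\Lambda-G\|+\mathbb E_*D+CK\le CN\eta.$$

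Lemma A.1(a) gives $|\hat\lambda_j-\lambda_{0,j}|\le C\lambda_{0,k}(d_k+\beta)$, and the theorem follows. ∎

### D.2 Proof of Proposition 4.5

Here $U$ is a unit vector and $G=\|M\|_F^2$. Since $nd_1\to\infty$, we have $K\le2p$ and $\mathbb E_*D\le Cp$. By (B.1), $\alpha\le CD/N$, so $\mathbb E_*\alpha\le Cd_1\to0$. All $o(\cdot)$ terms below are uniform over $\mathcal E_n$ and (3.1).

Take $A=\Sigma_e(I_p+\hat P)$. Then $\operatorname{tr}A\le b_1(p+1)$, and

$$U^TAU=2U^T\Sigma_eU-U^T\Sigma_e(I_p-\hat P)U\ge2b_0-b_1\sqrt\alpha.$$

Lemma D.1 with $f=1$ gives $\mathbb E_*T_A\le-(2b_0-b_1)p+o(p)$. Expanding $T_A=\langle M-Y,(I_p+\hat P)M\rangle$ shows that

$$G-n\hat\lambda_1=T_A+\langle Y-\hat M,M\rangle-\|\hat PM-\hat M\|_F^2. \tag{D.1}$$

To bound the middle term, let $Q$ project onto the orthogonal complement of the leading right singular vector of $Y$. Then $Y-\hat M=(I_p-\hat P)(Y-\hat M)Q$ and $\|ZQ\|=\|(M-\hat M)Q\|_F\le\sqrt D$. Therefore

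$$|\langle Y-\hat M,M\rangle|\le\|Y-\hat M\|\sqrt{\alpha D}\le C\sqrt{d_1}\,D,$$

which has expectation $o(p)$. By (D.1),

$$\mathbb E_*G\le n\hat\lambda_1-(2b_0-b_1)p+o(p).$$

By A5, $n/(m_1-2)=1-t/\hat\lambda_1$. We also have $t/\hat\lambda_1\le Cd_1\to0$ and $h=o(p)$. Hence (3.3) gives

$$\mathbb E_*\lambda_1=\frac{h+\mathbb E_*G}{n}\Big(1-\frac t{\hat\lambda_1}\Big)\le\hat\lambda_1-t-(2b_0-b_1)\frac pn+o\Big(\frac pn\Big).$$

Finally, Lemma A.1(a) and $n^{-1/2}\prec d_1$ give

$$|\hat\lambda_1-t-\lambda_{0,1}|\le C\big(\lambda_{0,1}\beta+\sqrt{p/n}\big)=o_p(p/n).$$

Average over $\Sigma_e$ and divide by $\lambda_{0,1}$. ∎
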